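\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mC}{\mathbf{C}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Mlow}{M^{\rm low}_{\mC}}
\newcommand{\Mup}{M^{\rm up}_{\mC}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\alg}[1]{\textsf{#1}}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\title{One Parabola for Local Curvature Descent:\\ A Single Short Proof of the Standard and Polyak Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Richt\'arik, Giancola, Lubczyk and Yadav proved that two methods with matrix-valued stepsizes, \alg{LCD1} and \alg{LCD2}, reach accuracy $L_{\mC}\norm{x_0-x_\star}^2/(2k)$ within $k$ steps. The shortest arguments we know treat the methods separately. One rests on the quadratic growth of strongly convex functions, the other on the obtuse-angle property of projections. We give a single proof of both theorems, with the same hypotheses and constants, that invokes neither fact. After a step of either method, the same scalar parabola attains its minimum over $[0,1]$ at the right endpoint. The sign of its slope there gives an inequality that telescopes. As by-products, we improve $2k$ to $2k+2$ for \alg{LCD1} and extend the best-iterate rate to a wider family of steps.
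\end{abstract}

\section{Introduction}

We consider the unconstrained problem
\[
\min_{x\in\R^d} f(x),
\]
where $f:\R^d\to\R$ is convex and attains its minimum. Throughout, $x_\star$ is an arbitrary minimizer and $f_\star:=f(x_\star)$.

\citet{RGLY} added local curvature information to gradient descent with constant stepsize and with Polyak stepsize. They called the resulting methods \alg{LCD1} and \alg{LCD2}. Their main result is a pair of $\mathcal O(1/k)$ rates, whose proofs belong to two different lines of work.

\subsection{Methods that minimize an upper model}

{\bf The original proof.} The analysis of \alg{LCD1} in \citet[Appendix A.2]{RGLY} expands distances in a matrix norm that changes with the iteration. It then cancels the curvature terms, proves a separate descent lemma, and combines the two estimates in a Lyapunov function.

{\bf Quadratic growth.} A shorter proof can be read off from earlier work. If $z$ minimizes an $L$-strongly convex function $U$, then
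\begin{equation}\label{eq:growth}
U(z)+\tfrac L2\norm{x-z}^2\le U(x)\qquad\text{for all }x.
\end{equation}
One applies this to the upper model at $x=x_\star$, telescopes, and uses that the function values decrease. This is the argument of \citet[Lemma 2.1 and Proposition 2.3]{Mairal}, in the tradition of \citet{CT} and \citet{BT}. The $(\delta,L)$-models of \citet{TG} provide a general setting for it, which contains the assumption below with $\delta=0$. It is the simplest earlier route to the \alg{LCD1} rate that we know.

{\bf Comparison along a segment.} \citet{NP} compare a step with the points between $x_\star$ and the \emph{old} iterate, and note that star-convexity suffices for this. For first-order models the technique gives $2LR^2/(k+2)$, where $R$ bounds the distance to $x_\star$ on the initial sublevel set \citep[Proposition 2.2]{Mairal}. That is weaker than the bound required here.

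\subsection{Methods that project onto a localization set}

{\bf Obtuse angles.} If $z$ is the projection of $y$ onto a closed convex set containing $x_\star$, then
\begin{equation}\label{eq:obtuse}
\langle y-z,x_\star-z\rangle\le0,\qquad\text{and hence}\qquad
\norm{z-y}^2\le\norm{y-x_\star}^2-\norm{z-x_\star}^2.
\end{equation}
\citet[Appendix B.2]{RGLY} use this to find a short step of \alg{LCD2}, and then bound the function gap after that step. The approach descends from \citet{Polyak}. It also underlies the analysis of general minorants by \citet{DB}, and the recent short proofs for linear models by \citet[Theorem 6]{KDPT} and \citet[Theorem 3]{RM}.

{\bf Links between the two kinds of step.} A proximal step on a truncated linear model is a capped Polyak step \citep{AD}. Also, \citet{DB} observe that their projection is a proximal step whose parameter is known only afterwards. Our proof does not need to identify this parameter.

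\subsection{Notation}

The norm $\norm{\cdot}$ is Euclidean and $\mI$ is the identity matrix. We write $\mathbb S^d_+$ for the symmetric positive semidefinite $d\times d$ matrices, and $\norm{x}_{\mathbf A}^2:=\langle \mathbf Ax,x\rangle$.

\section{Summary of Contributions}

We work under the hypothesis of \citet[Assumption 2.1]{RGLY}.

\begin{assumption}[Local curvature]\label{ass}
For some map $\mC:\R^d\to\mathbb S^d_+$ and some $L_{\mC}\ge0$, the models
\begin{align*}
\Mlow(x;y)&:=f(y)+\langle\nabla f(y),x-y\rangle+\tfrac12\norm{x-y}^2_{\mC(y)},\\
\Mup(x;y)&:=\Mlow(x;y)+\tfrac{L_{\mC}}2\norm{x-y}^2
\end{align*}
satisfy $\Mlow(x;y)\le f(x)\le\Mup(x;y)$ for all $x,y\in\R^d$.
\end{assumption}

The proof comes from one observation.
\begin{quote}
Restrict the upper model to the segment from $x_\star$ to the \emph{new} iterate. Replace its summand $\Mlow$ by the affine function that starts at $f_\star$ and has the same final value. For both methods, the resulting parabola is lowest at the new iterate.
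\end{quote}

\subsection{One argument for both methods}

The two classical facts \eqref{eq:growth} and \eqref{eq:obtuse} give way to a single fact about real numbers: if $as^2+bs+c$ attains its minimum over $[0,1]$ at $s=1$, then $2a+b\le0$. The coefficient $b$ contains the gradient, the curvature matrix and every cross term, and \emph{we never compute it}. Consequently, the proof needs no matrix algebra, vector optimality condition or Lagrange multiplier. Each method enters through a direct comparison taken from its definition.

\subsection{Scope of the simplification}

The two theorems are due to \citet{RGLY}. So is the one-step inequality, which is their Lemma A.1 for \alg{LCD1} and is implicit in their proof for \alg{LCD2}. Telescoping and the monotonicity argument are standard, and perturbation along a segment is also the usual way to prove \eqref{eq:growth} and \eqref{eq:obtuse}. Our contribution is the common parabola. It lets one perturbation replace both facts and the two separate deductions from them.

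The earlier arguments are already short. For a reader who takes \eqref{eq:growth} or \eqref{eq:obtuse} as given and wants only one theorem, they are about as long as ours. They also use one lower and one upper bound per step, as we do, so we claim no reduction in the number of hypotheses in the sense of \citet{BUGDT}. The saving is in proving the whole result from the definitions.

\section{Two Local Curvature Methods}

\subsection{Local Curvature Descent 1}

The first method minimizes the upper model:
\begin{equation}\tag{\alg{LCD1}}
\boxed{x_{k+1}\in\argmin_{x\in\R^d}\ \Mup(x;x_k)}
\end{equation}
This is the step $x_{k+1}=x_k-[\mC(x_k)+L_{\mC}\mI]^{-1}\nabla f(x_k)$ whenever the matrix is invertible, and in particular when $L_{\mC}>0$. When $L_{\mC}=0$ the upper model equals $f$, so a minimizer still exists.

\subsection{Local Curvature Descent 2}

The localization set $\cL_{\mC}(y):=\{x:\Mlow(x;y)\le f_\star\}$ is closed and contains $x_\star$. The second method moves to a nearest point of this set:
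\begin{equation}\tag{\alg{LCD2}}
\boxed{x_{k+1}\in\argmin_{x\in\cL_{\mC}(x_k)}\ \norm{x-x_k}}
\end{equation}

\section{Convergence Rates}

The following are Theorems 4.1 and 4.2 of \citet{RGLY}.

\begin{theorem}[Rate of \alg{LCD1}]\label{thm:1}
Under Assumption~\ref{ass}, running \alg{LCD1} from any $x_0$ for $k\ge1$ steps gives
\[
f(x_k)-f_\star\le\frac{L_{\mC}\norm{x_0-x_\star}^2}{2k}.
\]
\end{theorem}

\begin{theorem}[Rate of \alg{LCD2}]\label{thm:2}
Under Assumption~\ref{ass}, running \alg{LCD2} from any $x_0$ for $k\ge1$ steps gives
\[
\min_{1\le t\le k}f(x_t)-f_\star\le\frac{L_{\mC}\norm{x_0-x_\star}^2}{2k}.
\]
\end{theorem}

Appendix~\ref{app:main} contains the joint proof, which relies on none of the cited results. Singular curvature matrices and the value $L_{\mC}=0$ need no separate treatment.

\section{Two By-products}

Neither result of this section is needed for the theorems. Both are proved in Appendix~\ref{app:extra}. The first comes from extending the segment to twice its length.

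\begin{proposition}[A sharper rate for \alg{LCD1}]\label{prop:sharper}
Theorem~\ref{thm:1} remains true with $2k+2$ in place of $2k$.
\end{proposition}

We do not claim that this is tight. For $\mC\equiv\mathbf 0$ the optimal denominator is $4k+2$ \citep{DT}.

The second result shows that the same parabola handles steps that need not minimize the upper model or land in the localization set.

\begin{proposition}[Intermediate steps]\label{prop:between}
Under Assumption~\ref{ass}, let $x_{t+1}=x_t-[\mC(x_t)+\beta_t\mI]^{-1}\nabla f(x_t)$, where each $\beta_t>0$ satisfies
\begin{equation}\label{eq:between}
(\beta_t-L_{\mC})\bigl(\Mlow(x_{t+1};x_t)-f_\star\bigr)\le0.
\end{equation}
Then the bound of Theorem~\ref{thm:2} holds.
\end{proposition}

The step is that of \alg{LCD1} when the first factor vanishes, and that of \alg{LCD2} when the second does.

\section{Conclusion}

Both convergence theorems for local curvature descent follow from the slope of one parabola at one point. The distance terms telescope because every step measures distance in the same norm. The argument therefore does not cover the variable-metric method \alg{LCD3}, for which \citet{RGLY} state no general rate either.

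\appendix
\part*{Appendix}

Assumption~\ref{ass} and both methods are invariant under translating the variable and adding a constant to $f$. We therefore take $x_\star=0$ and $f_\star=0$, and we write $L:=L_{\mC}$.

\section{Convergence Proof for \alg{LCD1} and \alg{LCD2}}\label{app:main}

\begin{lemma}\label{lem}
Under Assumption~\ref{ass}, a step of either method from $y$ to $z$ satisfies
\[
f(z)\le\tfrac L2\norm y^2-\tfrac L2\norm z^2.
\]
\end{lemma}

\begin{proof}
The function $m:=\Mlow(\cdot\,;y)$ is convex and $m(0)\le f(0)=0$, so
\begin{equation}\label{eq:chord}
m(sz)\le s\,m(z)\qquad\text{for }0\le s\le1.
\end{equation}
Consider the parabola
\[
q(s):=s\,m(z)+\tfrac L2\norm{sz-y}^2=as^2+bs+c,
\qquad a=\tfrac L2\norm z^2,\quad c=\tfrac L2\norm y^2.
\]
It satisfies $q(s)\ge q(1)$ for $0\le s\le1$:
\begin{itemize}
\item For \alg{LCD1}, \eqref{eq:chord} and the choice of $z$ give $q(s)\ge\Mup(sz;y)\ge\Mup(z;y)=q(1)$.
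\item For \alg{LCD2}, $m(z)\le0$. Thus $s\,m(z)\ge m(z)$, and \eqref{eq:chord} puts $sz$ in $\cL_{\mC}(y)$, so $\norm{sz-y}\ge\norm{z-y}$.
\end{itemize}
Hence $2a+b=q'(1)\le0$, and $f(z)\le\Mup(z;y)=a+b+c\le c-a$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:1} and~\ref{thm:2}]
Summing the lemma over the first $k$ steps gives
\[
f(x_1)+\dots+f(x_k)\le\tfrac L2\norm{x_0}^2.
\]
The smallest term is therefore at most $L\norm{x_0}^2/(2k)$, which proves Theorem~\ref{thm:2}. For \alg{LCD1} the last term is the smallest, since $f(x_{t+1})\le\Mup(x_{t+1};x_t)\le\Mup(x_t;x_t)=f(x_t)$. This proves Theorem~\ref{thm:1}.
\end{proof}

\noindent{\bf Remark.} The proof uses only three properties of the model: inequality \eqref{eq:chord}, the bound $f(z)\le m(z)+\frac L2\norm{z-y}^2$, and, for the last iterate, $m(y)=f(y)$. It applies unchanged to any real-valued model with these properties for which the steps exist, even one that is not quadratic, differentiable or convex.

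\section{Proofs of the By-products}\label{app:extra}

\subsection{The sharper rate}

\begin{proof}[Proof of Proposition~\ref{prop:sharper}]
A quadratic function is symmetric about each of its minimizers, so $\Mup(\cdot\,;x_{k-1})$ takes equal values at $0$ and $2x_k$. Since $f$ is convex and $f(0)=0$,
\[
2f(x_k)\le f(2x_k)\le\Mup(2x_k;x_{k-1})=\Mup(0;x_{k-1})\le\tfrac L2\norm{x_{k-1}}^2.
\]
Add Lemma~\ref{lem} for the first $k-1$ steps. As the values $f(x_t)$ are nonincreasing,
\[
(k+1)f(x_k)\le\sum_{t=1}^{k-1}f(x_t)+2f(x_k)\le\tfrac L2\norm{x_0}^2.\qedhere
\]
\end{proof}

\subsection{Intermediate steps}

\begin{proof}[Proof of Proposition~\ref{prop:between}]
Put $y=x_t$, $z=x_{t+1}$ and $\beta=\beta_t$, and define $m$ and $q$ as in Lemma~\ref{lem}. The point $z$ minimizes $m+\frac\beta2\norm{\cdot-y}^2$. By \eqref{eq:chord}, the function $q_\beta(s):=s\,m(z)+\frac\beta2\norm{sz-y}^2$ therefore attains its minimum over $[0,1]$ at $s=1$. So does
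\[
q(s)=\frac L\beta\,q_\beta(s)+\frac{(\beta-L)\,m(z)}{\beta}\,s,
\]
because the last term is nonincreasing in $s$ by \eqref{eq:between}. The final line of the proof of Lemma~\ref{lem} now applies, and summing over the steps gives the bound.
\end{proof}

\end{document}
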